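\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{On the Computation--Communication Tradeoff of Gradient Coding with Partial Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study gradient coding with partial recovery. Each of $n$ workers processes a fraction $l$ of the data and sends $m$ linear combinations of partial gradients, and the master must obtain the exact sum of at least a fraction $\alpha=1-\eps$ of the gradients whichever $s$ workers straggle. Sarmasarkar, Lalitha and Karamchandani proved that $\lceil nl\rceil\ge y^*$, where $y^*$ is the least $y$ with $\binom sy/\binom ny\le\eps$. They attained this bound with a large communication load and left the general tradeoff open. For $s\le n/2$, $1/2\le\alpha<1$ and every $m$, we show that the optimal value of $nl$ is within absolute constant factors of
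\[
\Lambda=y^*+\frac{s}{1+mn\eps}.
\]
The ratio tends to $1$ when $s/n\to0$, $mn\eps\to\infty$ and $\Lambda\to\infty$. We then consider the point $l=y/n$, $\eps=\binom sy/\binom ny$, where their bound is tight. For $2\le y\le\min\{s,n-s\}$ and $y=o(n)$, the least communication load there is $(1+o(1))\binom ny/n$, which improves their scheme by an asymptotic factor $y-1$. Finally, for fixed $y\ge2$, a fixed fraction of stragglers and large $n$, lowering $\alpha$ from this point by a small $\delta$ reduces the least communication load to $\Theta(\delta^{-2})$.
\end{abstract}

\section{Introduction}
An iteration of distributed gradient descent ends when the master has heard from enough workers, so a few slow workers, called stragglers, can delay the whole computation. Assigning data redundantly allows the master to proceed without them. The price is paid in two resources: the data that a worker processes and the messages that it sends. This paper asks how much of each is needed when the master may leave out a small part of the data.

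\subsection{Gradient Coding}
Tandon et al.~\cite{tandon} showed that recovering the full gradient sum from any $n-s$ of $n$ workers requires computation load $(s+1)/n$, and that one message per worker suffices at this load. Ye and Abbe~\cite{ye} shortened the message by using more computation, and Jahani-Nezhad and Maddah-Ali~\cite{jahani} treated arbitrary data placements. Under full recovery, sending more than one message cannot reduce the computation load.

\subsection{Approximate Gradient Coding}
The load can be much smaller if an approximate gradient is acceptable. Most work measures the $\ell_2$ error of the decoded coefficient vector; see \cite{raviv,wang,glasgow} and, for shortened messages, \cite{munim}. A small $\ell_2$ error does not yield the exact sum over a subset of the data. Such sums are recovered by the batch Raptor codes of \cite{wang} under random stragglers, by the shifted codes of \cite{ozfatura}, and by the decoders of \cite{su} for fractional repetition and cyclic assignments.

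The closest work is that of Sarmasarkar, Lalitha and Karamchandani~\cite{slk}, who require the sum of an $\alpha$ fraction of the gradients for \emph{every} set of $s$ stragglers. Their main result is that the computation load $l$ satisfies
\begin{equation}\label{eq:slk}
\binom sy\Big/\binom ny\le1-\alpha,\qquad y=\lceil nl\rceil,
\end{equation}
and that $l=y/n$ is achievable for each $y$ satisfying this inequality \cite[Theorems 1 and 2]{slk}. Their scheme sends $\binom{n-1}{y-1}$ messages per worker. This drops to $1+\frac{y-1}{y}\binom{n-1}{y-1}$ when $\gcd(n,y)=1$, and can drop further when a suitable design of strength $n-s$ exists \cite[Theorems 3 and 4]{slk}. Their cyclic schemes send one or two messages, but have $nl=s+1+\lceil\alpha n\rceil-n$. The bound \eqref{eq:slk} does not involve the communication load. The authors ask whether there is a tradeoff when the number of data subsets is unrestricted, and they ask for general lower bounds on communication. To our knowledge these questions have remained open.

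\subsection{Our Contributions}
Write $\eps=1-\alpha$, let $y^*$ be the least integer $y$ satisfying the inequality in \eqref{eq:slk}, and let $m$ be the communication load. All our lower bounds allow any number of data subsets. Table~\ref{tab} compares the results with \cite{slk}.

\noindent(a) Theorem~\ref{thm:lb} is a lower bound on the computation load that depends on $m$. Theorem~\ref{thm:ub} gives a scheme for every $m$.

\noindent(b) Together they yield our main result, Theorem~\ref{thm:main}. For $s\le n/2$ and $1/2\le\alpha<1$, the optimal value of $nl$ is within absolute constant factors of $\Lambda=y^*+s/(1+mn\eps)$. It is asymptotic to $\Lambda$ when $s/n\to0$, $mn\eps\to\infty$ and $\Lambda\to\infty$. For $s>n/2$ our bounds differ by a factor $O(\ln\frac n{n-s})$.

\noindent(c) Theorem~\ref{thm:ie} is an explicit scheme that meets \eqref{eq:slk} without a coprimality condition. For $2\le y=o(n)$ it sends at most $(1+o(1))\frac1y\binom{n-1}{y-1}$ messages. Theorem~\ref{thm:corner} shows that this is asymptotically optimal when \eqref{eq:slk} is an equality and $y\le\min\{s,n-s\}$.

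\noindent(d) Theorem~\ref{thm:slack} shows that, for fixed $y\ge2$, a fixed fraction of stragglers and large $n$, a small slack $\delta$ in \eqref{eq:slk} makes $\Theta(\delta^{-2})$ messages necessary and sufficient.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{62mm}|p{52mm}|p{40mm}|}
\hline
Regime & Known from \cite{slk} & This paper\\ \hline
$s\le n/2$, $1/2\le\alpha<1$, any $m$ & $nl^*>y^*-1$ & $nl^*=\Theta(\Lambda)$\\ \hline
Also $s/n\to0$, $mn\eps\to\infty$, $\Lambda\to\infty$ & $nl^*>y^*-1$ & $nl^*=(1+o(1))\Lambda$\\ \hline
$m=1$, fixed $0<\eps<p=s/n\le1/2$, $n$ large & achievable $nl$ linear in $n$ & $nl^*=\Theta(p/\eps)$\\ \hline
$l=y/n$, equality in \eqref{eq:slk}, $2\le y\le\min\{s,n-s\}$, $y=o(n)$ & $m^*\le1+\frac{y-1}y\binom{n-1}{y-1}$ if $\gcd(n,y)=1$ & $m^*=(1+o(1))\frac1y\binom{n-1}{y-1}$\\ \hline
$l=y/n$, small slack $\delta$ in \eqref{eq:slk}, fixed $y\ge2$ and $s/n$, $n$ large & as in the previous row & $m^*=\Theta(\delta^{-2})$\\ \hline
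\end{tabular}
\vspace{1em}
\caption{Optimal computation load $l^*$ and optimal communication load $m^*$.}
\label{tab}
\end{table}

\section{Problem Formulation}
We use the model of \cite{slk}. The data is split into $k$ equal subsets $D_1,\dots,D_k$ with partial gradients $g_1,\dots,g_k$. Subset $D_j$ is assigned to a set $E_j\subseteq[n]$ of workers, and we put $d_j=|E_j|$. Throughout, $1\le s<n$, $0<\alpha<1$, $\eps=1-\alpha$ and $p=s/n$.

\begin{definition}
In an $(n,k,m,l)$ gradient coding (GC) scheme, each worker is assigned at most $lk$ subsets and sends at most $m$ fixed real linear combinations of their gradients. The scheme is \emph{$(\alpha,s)$-feasible} if, for each $S\subseteq[n]$ with $|S|\le s$, some $v_S\in\{0,1\}^k$ with at least $\alpha k$ ones lies in the span of the coefficient vectors of the workers outside $S$.
\end{definition}

\begin{definition}
Given $n,s,\alpha,m$, let $l^*$ be the infimum of $l$ over all $k$ and all $(\alpha,s)$-feasible $(n,k,m,l)$ GC schemes. Given $n,s,\alpha,l$, let $m^*$ be the corresponding minimum of $m$.
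\end{definition}

Fix one vector $v_S$ for each $S$. Our converse proofs use only three properties.
\begin{itemize}
\item[(P1)] The vector $v_S$ has at most $\eps k$ zeros, and $v_S(j)=0$ whenever $E_j\subseteq S$.
\item[(P2)] The vectors $v_S$ span a space of dimension at most $mn$.
\item[(P3)] Each worker lies in at most $lk$ of the sets $E_j$. In particular, $\frac1k\sum_jd_j\le nl$.
\end{itemize}

Let $\psi_a(h)=\binom ah/\binom nh$ be the probability that a uniformly random set of $a$ workers contains a given set of $h$ workers, and let $\psi=\psi_s$. The standard estimates for binomial coefficients give
\begin{equation}\label{eq:psi}
\Big(\frac a{en}\Big)^h\le\psi_a(h)\le\Big(\frac an\Big)^h\qquad(0\le h\le a).
\end{equation}
Thus $y^*=\min\{y:\psi(y)\le\eps\}$ lies between $1$ and $s+1$, and \eqref{eq:slk} says that $nl>y^*-1$.

\section{Lower bound on the computation load for a given communication load}

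\begin{theorem}\label{thm:lb}
Let $0\le h\le a\le s$ and $M\ge2$ be integers such that $\theta=M\eps/\psi_a(h)<1$, and put $c=(1-1/M)(1-\theta)$. Every $(\alpha,s)$-feasible $(n,k,m,l)$ GC scheme satisfies
\[
nl\ \ge\ \Big(1-\frac1M\Big)\Big(h+\frac{s-a+1}{1+mn\eps/c}\Big).
\]
\end{theorem}

The two terms come from two groups of stragglers. A random group of $a$ workers removes $h$ copies of many subsets, as in the averaging argument of \cite{slk}. The second group removes all remaining copies of a few of those subsets. Erasing a few subsets is a familiar attack \cite{raviv}, but a direct count of the loss gives nothing when $k$ is large. The next lemma shows that a scheme with few messages must lose many other subsets along with the erased ones.

\begin{lemma}\label{lem:lev}
For every $(\alpha,s)$-feasible $(n,k,m,l)$ GC scheme there are $\lambda_1,\dots,\lambda_k\ge0$ with $\sum_j\lambda_j\le mn$ and the following property. If $B\subseteq[k]$, $R\subseteq[n]$ and an integer $u\ge1$ satisfy $|R|+u|E_j\setminus R|\le s$ for all $j\in B$, then
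\begin{equation}\label{eq:lev}
\frac{|B|}{\eps k}\le1+\frac{\lambda(B)}u,\qquad\text{where }\lambda(B)=\sum_{j\in B}\lambda_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar v_S\ge\alpha$ be the mean of the entries of $v_S$, and put $f_S=\bar v_S\one-v_S$. Let $P$ be the orthogonal projection of $\R^k$ onto the span of all the $f_S$. Then $P\one=0$, and $\operatorname{tr}P\le mn$ by (P2). Set $\lambda_j=P_{jj}$.

We may assume $B\ne\emptyset$. Draw $j_1,\dots,j_u$ independently and uniformly from $B$. Put $x=e_{j_1}+\dots+e_{j_u}$, where the $e_j$ are the unit vectors, and $S=R\cup E_{j_1}\cup\dots\cup E_{j_u}$. Then $|S|\le s$, and (P1) gives $\langle Px,f_S\rangle=\langle x,f_S\rangle=u\bar v_S$. Since $\|f_S\|^2=k\bar v_S(1-\bar v_S)$, the Cauchy--Schwarz inequality shows that every outcome satisfies
\[
x^{T}Px\ge\frac{u^2\bar v_S}{k(1-\bar v_S)}\ge u^2\Big(\frac1{\eps k}-\frac1k\Big).
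\]
As $P\one=0$, the indicator vector of $B$ satisfies $\|P\one_B\|^2\le|B|-|B|^2/k$. Hence
\[
\mathbb E[x^TPx]=\frac{u\lambda(B)}{|B|}+u(u-1)\frac{\|P\one_B\|^2}{|B|^2}
\le\frac{u\lambda(B)}{|B|}+u^2\Big(\frac1{|B|}-\frac1k\Big).
\]
Comparing the two bounds and multiplying by $|B|/u^2$ gives \eqref{eq:lev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Repeating every column of the coefficient matrix $M$ times preserves feasibility and both loads, so we may assume that $M$ divides $k$. Sort the indices by increasing $d_j$ and cut the list into equal blocks $G_1,\dots,G_M$. Let $\Delta_i=\max_{j\in G_i}d_j$. For $i<M$, the number $\Delta_i$ is at most the mean of $d_j$ over $G_{i+1}$. By (P3),
\begin{equation}\label{eq:Dbar}
\bar\Delta:=\frac1{M-1}\sum_{i<M}\Delta_i\le\frac M{M-1}\,nl.
\end{equation}

For each $j$, fix a set $H_j$ of $h$ workers with $|E_j\setminus H_j|=\max\{d_j-h,0\}$. Fix $i$ and an integer $u\ge1$ with $u\max\{\Delta_i-h,0\}\le s-a$. Let $R$ be a uniformly random set of $a$ workers, and let $B=\{j\in G_i:H_j\subseteq R\}$. Lemma~\ref{lem:lev} applies to every outcome. Each $j\in G_i$ belongs to $B$ with probability $\psi_a(h)$, so taking expectations in \eqref{eq:lev} gives
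\[
\frac{\psi_a(h)}{M\eps}\le1+\frac{\psi_a(h)\lambda(G_i)}u,
\qquad\text{that is,}\qquad
u\le\frac{M\eps\,\lambda(G_i)}{1-\theta}.
\]
It follows that $\Delta_i>h$, since otherwise $u$ could be arbitrarily large. The last inequality also holds for $u=0$. Taking $u=\lfloor(s-a)/(\Delta_i-h)\rfloor$, we get
\[
\frac{s-a+1}{\Delta_i-h}-1\le\frac{M\eps\,\lambda(G_i)}{1-\theta}.
\]
Average over $i<M$. Jensen's inequality and $\sum_j\lambda_j\le mn$ give $(s-a+1)/(\bar\Delta-h)\le1+mn\eps/c$. Together with \eqref{eq:Dbar}, this proves the theorem.
\end{proof}

\section{$(\alpha,s)$-feasible GC schemes for every communication load}

\begin{theorem}\label{thm:ub}
Let $m\ge1$ and $0<\kappa<1-p$. Put $L_1=\ln\frac1{p(1+\kappa)}$ and $L_2=\ln\frac1{p+\kappa}$, so that $L_1\ge L_2>0$. There is an $(\alpha,s)$-feasible $(n,\lceil\kappa mn\rceil,m,l)$ GC scheme with
\begin{equation}\label{eq:ub}
nl\le\frac{\ln(1/\eps)}{L_1}+\Big(1+\frac1{L_1}\Big)\frac s{\kappa mn\eps}+\frac5\kappa\Big(1+\frac1{L_2}\Big).
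\end{equation}
\end{theorem}

The scheme has no more data subsets than the master receives messages, and the master solves for most of the gradients individually. Sparse combinations of this kind have been used against random stragglers in \cite{wang,wangsparse}. Here decoding must succeed for every straggler set. We reduce this to an expansion property, which we then obtain from the usual union bound for random bipartite graphs. For $Z\subseteq[k]$ and an integer $z\ge1$, put
\[
\Gamma(Z)=\bigcup_{j\in Z}E_j,\qquad t_z=s+\Big\lfloor\frac{z-1}m\Big\rfloor.
\]

\begin{lemma}\label{lem:dec}
Suppose that $|\Gamma(Z)|>t_{|Z|}$ whenever $|Z|>\eps k$. Then the assignment admits an $(\alpha,s)$-feasible GC scheme with communication load $m$.
\end{lemma}

\begin{proof}
Let each worker send $m$ combinations of its gradients, with all coefficients drawn independently from a continuous distribution. Almost surely, the rank of every submatrix equals the size of a largest matching between its rows and columns along nonzero entries \cite{edmonds}. Fix such coefficients.

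Let $|S|\le s$, and let $A$ consist of the rows sent by the workers outside $S$. By the deficiency form of Hall's theorem, a set $Z$ of columns of $A$ has rank
\begin{equation}\label{eq:hall}
\operatorname{rk}(Z)=\min_{Y\subseteq Z}\big(|Z\setminus Y|+m|\Gamma(Y)\setminus S|\big).
\end{equation}
Take $Z$ to be the union of the supports of the vectors in $\ker A$. For $j\notin Z$, the vector $e_j$ is orthogonal to $\ker A$ and so lies in the row space. The master can therefore compute $\sum_{j\notin Z}g_j$, and it remains to show that $|Z|\le\eps k$.

Assume $Z\ne\emptyset$. Every column in $Z$ is a combination of the other columns in $Z$, so $\operatorname{rk}(Z\setminus\{j\})=\operatorname{rk}(Z)$ for all $j\in Z$. If a minimizer $Y$ in \eqref{eq:hall} omitted some $j\in Z$, the same $Y$ would give $\operatorname{rk}(Z\setminus\{j\})\le\operatorname{rk}(Z)-1$. Hence $Y=Z$, and $m|\Gamma(Z)\setminus S|=\operatorname{rk}(Z)\le|Z|-1$. This gives $|\Gamma(Z)|\le t_{|Z|}$, and so $|Z|\le\eps k$.
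\end{proof}

Given positive integers $k$ and $d$, define a \emph{random assignment} as follows. Give each worker $w=\lceil kd/n\rceil$ slots. Make $d$ copies of each data subset, and place the $kd$ copies in the $nw$ slots by a uniformly random injection. A worker is assigned the subsets that appear in its slots, so its load is at most $w/k\le d/n+1/k$. Placing the copies one at a time shows that, for $Z\subseteq[k]$ and $T\subseteq[n]$,
\begin{equation}\label{eq:conf}
\Pr[\Gamma(Z)\subseteq T]\le(|T|/n)^{d|Z|}.
\end{equation}

\begin{lemma}\label{lem:exp}
Suppose that $t_k<n$ and that every integer $z$ with $\eps k<z\le k$ satisfies
\begin{equation}\label{eq:union}
\binom kz\binom n{t_z}\Big(\frac{t_z}n\Big)^{dz}\le2^{-z}.
\end{equation}
Then an $(\alpha,s)$-feasible $(n,k,m,d/n+1/k)$ GC scheme exists.
\end{lemma}

\begin{proof}
By \eqref{eq:conf}, the left side of \eqref{eq:union} bounds the probability that some $Z$ of size $z$ has $|\Gamma(Z)|\le t_z$. Since $\sum_{z=1}^k2^{-z}<1$, some outcome of the random assignment satisfies the hypothesis of Lemma~\ref{lem:dec}.
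\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $k=\lceil\kappa mn\rceil$ and $\eps k<z\le k$. Put $\zeta=z/k$ and $\tau=t_z/n$. Since $z-1\le\zeta(k-1)\le\zeta\kappa mn$, we have $\tau\le p+\kappa\zeta<1$ and $\ln(1/\tau)\ge L_2$. Use $\binom kz\le(e/\zeta)^z$, $\binom n{t_z}\le(e/\tau)^{t_z}$ and $t_z\le s+z$. Then \eqref{eq:union} follows from
\begin{equation}\label{eq:dneed}
d\ge\frac{\ln(2e/\zeta)}{\ln(1/\tau)}+\Big(1+\frac sz\Big)\Big(1+\frac1{\ln(1/\tau)}\Big).
\end{equation}
Let $d_0$ be the sum of the first two terms on the right of \eqref{eq:ub}.

If $\zeta\le p$, then $\ln(1/\tau)\ge L_1$. As $\zeta>\eps$ and $z>\eps\kappa mn$, the right side of \eqref{eq:dneed} is at most $d_0+1+3/L_2$.

If $\zeta>p$, then $\tau\le2\zeta$ and $s/z\le n/k\le1/\kappa$. The right side of \eqref{eq:dneed} is then at most
\[
1+\frac{\ln(4e)}{L_2}+\Big(1+\frac1\kappa\Big)\Big(1+\frac1{L_2}\Big)\le\frac3\kappa+\frac5{\kappa L_2}.
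\]
Thus $d=\lceil d_0+3/\kappa+5/(\kappa L_2)\rceil$ works for every $z$. Lemma~\ref{lem:exp} gives $nl\le d+1/\kappa$, which implies \eqref{eq:ub}.
\end{proof}

\section{The computation--communication tradeoff}

\begin{theorem}\label{thm:main}
Let $1/2\le\alpha<1$, $m\ge1$ and $\Lambda=y^*+s/(1+mn\eps)$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] If $s\le n/2$, then $\Lambda/10\le nl^*\le C\Lambda$.
\item[(b)] Along any sequence of parameters with $s/n\to0$, $mn\eps\to\infty$ and $\Lambda\to\infty$, we have $nl^*/\Lambda\to1$.
\item[(c)] If $s>n/2$ and $r=n-s$, then
\[
\frac1C\min\Big\{1,\frac{\ln(1/\eps)}r+\frac1{mr\eps}\Big\}\le l^*\le C\min\Big\{1,\frac{\ln(1/\eps)}r+\frac{\ln(n/r)}{mr\eps}\Big\}.
\]
\end{itemize}
\end{theorem}

For example, fix $0<\eps<p\le1/2$ and let $n$ be large. With one message per worker, the optimal value of $nl$ is $\Theta(p/\eps)$. The cyclic schemes of \cite{slk} have $nl\ge(p-\eps)n$, while the bound \eqref{eq:slk} is only logarithmic in $1/\eps$. So neither is order optimal for $m=1$.

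\begin{proof}
Put $x=s/(1+mn\eps)$ and $b=\ln(1/\eps)/\ln(1/p)$. By \eqref{eq:psi},
\begin{equation}\label{eq:yb}
y^*\le b+1,\qquad\text{and}\qquad b\le\Big(1+\frac1{\ln(1/p)}\Big)y^*\ \text{ if }y^*\le s.
\end{equation}
We also use $nl^*\le s+1$, which follows from the full recovery scheme of \cite{tandon}.

\emph{Part (a).} At least $\alpha k$ subsets are assigned to some worker, so $nl\ge1/2$ in every feasible scheme. Together with $nl>y^*-1$, this gives $nl\ge y^*/2$. If $\eps\le1/4$, apply Theorem~\ref{thm:lb} with $h=a=0$ and $M=2$. Then $c\ge1/4$, and so $nl\ge x/8$. If $\eps>1/4$, then $x\le p/\eps\le2$, and again $nl\ge x/8$. Hence $\Lambda=y^*+x\le10nl$.

If $y^*=s+1$ or $mn\eps\le1$, then $nl^*\le s+1\le2\Lambda$. Otherwise apply Theorem~\ref{thm:ub} with $\kappa=1/4$. Here $L_1\ge\frac23\ln(1/p)$, $L_2\ge\ln(4/3)$ and $s/(mn\eps)\le2x$. Thus $nl^*=O(b+x+1)$, which is $O(\Lambda)$ by \eqref{eq:yb}.

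\emph{Part (b), upper bound.} If $y^*=s+1$, then $nl^*\le\Lambda$. For the other members of the sequence, apply Theorem~\ref{thm:ub} with a fixed $\kappa\in(0,1)$. As $p\to0$, we have $L_1\sim\ln(1/p)\to\infty$ and $L_2\to\ln(1/\kappa)$. By \eqref{eq:yb} and $mn\eps\to\infty$,
\[
nl^*\le(1+o(1))(y^*+x/\kappa)+O_\kappa(1).
\]
Since $\Lambda\to\infty$ and $\kappa$ can be arbitrarily close to $1$, we get $\limsup nl^*/\Lambda\le1$.

\emph{Part (b), lower bound.} We have $\eps\to0$, because $\Lambda\le b+1+p/\eps$. Fix $\eta\in(0,1/2)$. If $x\le\eta y^*$, then \eqref{eq:slk} gives $nl^*\ge\Lambda/(1+\eta)-1$.

Consider the other members of the sequence. For them $y^*<x/\eta=o(s)$, so eventually $y^*\le\eta s$, and also $p^\eta\le\eta/e$. Choose
\[
M=\lceil1/\eta\rceil,\qquad a=\lceil\eta s\rceil,\qquad h=\lfloor(1-\eta)(y^*-1)\rfloor\le a.
\]
By the minimality of $y^*$, we have $\eps<\psi(y^*-1)\le p^{y^*-1}$. Therefore
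\[
\psi_a(h)\ge(\eta p/e)^h\ge p^{(1+\eta)h}\ge p^{(1-\eta^2)(y^*-1)}\ge\eps^{1-\eta^2},
\]
and $\theta\le M\eps^{\eta^2}\to0$. Since $s-a+1\ge(1-\eta)s$ and $h\ge(1-\eta)y^*-2$, Theorem~\ref{thm:lb} gives
\[
nl^*\ge(1-\eta)\big(h+(1-\eta)^2(1-\theta)x\big)\ge(1-\eta)^3(1-\theta)\Lambda-2.
\]
As $\eta$ is arbitrary, the two cases give $\liminf nl^*/\Lambda\ge1$.

Part (c) is proved in Appendix~\ref{app:c}.
\end{proof}

\section{$(\alpha,s)$-feasible GC schemes with least computation load}
We now set the computation load to exactly $y/n$ and minimize communication. The first scheme keeps the data assignment of \cite[Theorem 2]{slk} and changes the messages.

\begin{theorem}\label{thm:ie}
If $1\le y\le n$ and $\psi(y)\le\eps$, there is an $(\alpha,s)$-feasible $(n,\binom ny,m,\frac yn)$ GC scheme with
\[
m=\Bigg\lceil\frac1n\sum_{i=1}^{\min\{y,n-s\}}\binom ni\Bigg\rceil.
\]
Its encoding and decoding use only additions and subtractions.
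\end{theorem}

\begin{proof}
Use one data subset $D_T$ for each $y$-set $T\subseteq[n]$, and assign it to the workers in $T$. The load is $y/n$. Let $\mathcal B$ be the family of nonempty subsets of $[n]$ of size at most $\min\{y,n-s\}$. If each $B\in\mathcal B$ splits one unit of flow equally among its members, then by symmetry every worker receives $|\mathcal B|/n\le m$ units. By the integrality of flows, each $B$ can be given an owner in $B$ so that no worker owns more than $m$ sets. The owner of $B$ holds every $D_T$ with $T\supseteq B$, and it sends $\tilde g_B=\sum_{T\supseteq B}g_T$.

Given a set $N$ of $n-s$ responding workers, the master knows $\tilde g_B$ for every $B\in\mathcal B$ contained in $N$. By inclusion--exclusion,
\[
\sum_{B\in\mathcal B,\ B\subseteq N}(-1)^{|B|+1}\tilde g_B
=\sum_Tg_T\sum_{\emptyset\ne B\subseteq T\cap N}(-1)^{|B|+1}
=\sum_{T:\,T\cap N\ne\emptyset}g_T.
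\]
This sum omits a fraction $\psi(y)\le\eps$ of the subsets.
\end{proof}

\begin{theorem}\label{thm:corner}
Let $2\le y\le\min\{s,n-s\}$, $\eps=\psi(y)$ and $l=y/n$. Then
\[
\frac1n\binom ny\le m^*\le\bigg\lceil\frac{n-y+1}{n-2y+1}\cdot\frac1n\binom ny\bigg\rceil.
\]
In particular, $m^*=(1+o(1))\frac1y\binom{n-1}{y-1}$ when $y=o(n)$.
\end{theorem}

\begin{proof}
For $i\le y$ we have $\binom n{i-1}/\binom ni\le y/(n-y+1)$. Summing a geometric series in Theorem~\ref{thm:ie} gives the upper bound.

For the lower bound, we first examine equality in the averaging argument of \cite{slk}. The differences
\[
\psi(i)-\psi(i+1)=\binom{n-i-1}{n-s-1}\Big/\binom ns
\]
are nonnegative and nonincreasing in $i$. The one at $i=y-1$ exceeds the one at $i=y$ by $\binom{n-y-1}{n-s-2}/\binom ns>0$. Choose $\gamma>0$ strictly between these two. Then $\psi(i)\ge\psi(y)-\gamma(i-y)$ for $0\le i\le n$, with equality only at $i=y$. Averaging (P1) over all $s$-sets and using (P3), we obtain
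\[
\eps\ge\frac1k\sum_j\psi(d_j)\ge\psi(y)-\gamma\Big(\frac1k\sum_jd_j-y\Big)\ge\psi(y)=\eps.
\]
Hence $d_j=y$ for all $j$. Moreover, every $s$-set $S$ contains $E_j$ for exactly $\eps k$ indices $j$, and these indices are precisely the zeros of $v_S$.

Let $Q$ be the matrix with rows indexed by $s$-sets $S$, columns indexed by $y$-sets $T$, and entries $\one[T\subseteq S]$. Gottlieb's theorem \cite{gottlieb} states that $Q$ has full column rank over $\R$ when $y\le s\le n-y$. Let $\nu(T)$ be the fraction of indices $j$ with $E_j=T$. We have shown that $Q\nu=\eps\one$. The uniform distribution satisfies the same equation, so $\nu$ is uniform and every $y$-set occurs. The matrix $(v_S(j))$ therefore contains $J-Q$ as a submatrix, where $J$ is the all-ones matrix.

Suppose that $(J-Q)x=0$, and put $\sigma=\sum_Tx_T$. Then $Qx=\sigma\one$, which forces $x=\sigma\one/\binom sy$. Summing the entries gives $\sigma=\sigma/\psi(y)$. As $\psi(y)<1$, we get $\sigma=0$ and $x=0$. Thus $J-Q$ has rank $\binom ny$, and (P2) gives $mn\ge\binom ny$.
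\end{proof}

\begin{example}
Take $n=19$, $s=10$, $y=3$ and $\eps=120/969$. The schemes of \cite[Theorems 2 and 3]{slk} send $153$ and $103$ messages per worker. Theorem~\ref{thm:ie} needs $61$, and by Theorem~\ref{thm:corner} no scheme with load $3/19$ can use fewer than $51$.
\end{example}

\subsection{The effect of a small slack}
The growth of $m^*$ with $n$ disappears when $\alpha$ is lowered slightly.

\begin{theorem}\label{thm:slack}
Fix an integer $y\ge2$ and $\rho\in(0,1)$. There are $c_0,\delta_0>0$, depending only on $y$ and $\rho$, such that the following holds for $0<\delta\le\delta_0$ and $n\ge n_0(y,\rho,\delta)$. If $s=\lfloor\rho n\rfloor$, $\eps=\psi(y)+\delta$ and $l=y/n$, then
\[
c_0\,\delta^{-2}\le m^*\le y\lceil2\delta^{-2}\rceil.
\]
\end{theorem}

The proof is in Appendix~\ref{app:slack}. The exponent $2$ reflects a known phenomenon: a sparse hypergraph of degree $\Delta$ has a vertex set that contains an excess fraction of order $\Delta^{-1/2}$ of the edges. This goes back to Alon~\cite{alon} for graphs and is due to R\"aty and Tomon~\cite{rt} for hypergraphs, and we adapt the rounding method of \cite{rst,rt}. The assignment of a coded scheme need not be sparse. The additional step is to show that, when $m$ is small, a constant fraction of the data is assigned according to a sparse hypergraph.

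\section{Discussion}
Theorems~\ref{thm:main} and~\ref{thm:corner} show that computation and communication trade off even when the number of data subsets is unrestricted. Several questions remain. a) When $s/n$ is a constant, Theorem~\ref{thm:main} gives the order of $l^*$ but not its leading constant. When $s/n\to1$, a gap of order $\ln\frac n{n-s}$ remains. b) Theorem~\ref{thm:corner} does not cover $y>n-s$, where the design-based schemes of \cite{slk} can send fewer messages than Theorem~\ref{thm:ie}. c) The schemes of Theorems~\ref{thm:ub} and~\ref{thm:slack} come from probabilistic arguments, and we do not bound the condition numbers in Lemma~\ref{lem:dec}. Explicit and numerically stable versions would be useful.

\appendices
\section{Proof of Theorem~\ref{thm:main}(c)}\label{app:c}
Keeping any $2r$ workers of a feasible scheme gives an $(\alpha,r)$-feasible scheme on $2r$ workers. Let $y'$ be the value of $y^*$ for these parameters. By \eqref{eq:psi}, $y'\ge\min\{r,\ln(1/\eps)/\ln(2e)\}$. Part (a) gives
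\[
l\ge\frac1{20}\Big(\frac{y'}r+\frac1{1+2mr\eps}\Big),
\]
which implies the lower bound.

For the upper bound, take $k=\lceil mr/2\rceil$. For $\eps k<z\le k$, the number $r_z=n-t_z$ lies in $(r/2,r]$. The left side of \eqref{eq:union} is thus at most $(e/\eps)^z(2en/r)^{r_z}e^{-dzr_z/n}$. Since $z>\eps mr/2$, condition \eqref{eq:union} holds whenever
\[
\frac dn\ge\frac{2\ln(2e/\eps)}r+\frac{2\ln(2en/r)}{mr\eps}.
\]
For the least such integer $d$, Lemma~\ref{lem:exp} gives a load that exceeds the right side by at most $1/n+1/k\le3/r$. The upper bound follows because $\eps\le1/2$, $n/r>2$ and $l^*\le1$. \qed

\section{Proof of Theorem~\ref{thm:slack}}\label{app:slack}
\subsection{Construction}
Use the random assignment with $d=y$ and $k=n\lceil2\delta^{-2}\rceil$. Each worker holds at most $w=y\lceil2\delta^{-2}\rceil$ subsets, so its load is at most $y/n$. It sends each of their gradients separately.

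For an $s$-set $S$, let $X$ count the indices $j$ with $E_j\subseteq S$. By \eqref{eq:conf}, for $t\ge0$,
\[
\mathbb E(1+t)^X=\sum_zt^z\,\mathbb E\binom Xz\le(1+tp^y)^k.
\]
The right side is the corresponding expectation for a binomial variable with parameters $k$ and $p^y$. The Chernoff--Hoeffding argument therefore gives
\[
\Pr[X\ge(p^y+\delta/2)k]\le e^{-k\delta^2/2}\le e^{-n}.
\]
There are fewer than $2^n$ sets $S$, and $p^y\le\psi(y)+\delta/2$ for large $n$. So some assignment has $X\le\eps k$ for every $S$, and this scheme is feasible.

\subsection{Lower bound}
Consider a feasible scheme with load at most $y/n$. We may assume that $m\le\delta^{-2}$ and $\delta_0\le\rho/2$. Put $q=\rho-\delta\in[\rho/2,\rho]$. The positive constants $c_1,c_2$ and all implied constants below depend only on $y$ and $\rho$.

Define $v_S=0$ for $|S|>s$. This preserves (P2), and $E_j\subseteq S$ still implies $v_S(j)=0$. Note that $\eps\le\rho^y+\delta\le q^y+(y+1)\delta$. Hence every random set $S$ with $\Pr[|S|>s]\le\delta$ satisfies
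\begin{equation}\label{eq:star}
\frac1k\sum_j\Pr[E_j\subseteq S]\le\frac1k\sum_j\Pr[v_S(j)=0]\le q^y+(y+2)\delta.
\end{equation}
By strict convexity, $q^i\ge q^y+(i-y)q^y\ln q+c_1\one[i\ne y]$ for all integers $i\ge0$, uniformly for $q\in[\rho/2,\rho]$. With (P3), this gives
\begin{equation}\label{eq:convex}
\frac1k\sum_jq^{d_j}\ge q^y+\frac{c_1}k\,|\{j:d_j\ne y\}|.
\end{equation}

\noindent\textbf{Step 1: Much of the data uses few worker sets.}
Let $S$ contain each worker independently with probability $q$. For large $n$, Chebyshev's inequality gives $\Pr[|S|>s]\le\delta$. Regard $F_j(S)=v_S(j)$ as an element of $L^2$ of this distribution, and put
\[
\xi_j=\Pr[v_S(j)=0]-q^{d_j}=\big\|F_j-\one[E_j\not\subseteq S]\big\|^2.
\]
By \eqref{eq:star} and \eqref{eq:convex}, the mean of $\xi_j$ is $O(\delta)$, and so is the fraction of indices with $d_j\ne y$. Let $\sigma=(q(1-q))^{y/2}$, which is bounded away from zero. Call $j$ \emph{good} if $d_j=y$ and $\xi_j\le\sigma^2/4$. If $\delta_0$ is small enough, Markov's inequality shows that at least half of the indices are good.

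The functions
\[
\chi_T(S)=\prod_{i\in T}\frac{\one[i\in S]-q}{\sqrt{q(1-q)}},\qquad T\subseteq[n],
\]
are orthonormal, and $\langle\one[T\not\subseteq S],\chi_T\rangle=-\sigma$ when $|T|=y$. So $|\langle F_j,\chi_{E_j}\rangle|\ge\sigma/2$ for good $j$. Let $\mathcal H$ be the span of all the $F_j$. Row rank equals column rank, so $\dim\mathcal H\le mn$ by (P2). As $\|F_j\|\le1$, the projection of $\chi_{E_j}$ onto $\mathcal H$ has squared norm at least $\sigma^2/4$ for good $j$. The squared norms of the projections of an orthonormal system sum to at most $\dim\mathcal H$. Hence at most $4mn/\sigma^2$ distinct sets $E_j$ occur among the good indices.

Call a $y$-set $T$ \emph{heavy} if $E_j=T$ for at least a fraction $\sigma^2/(16mn)$ of all indices. At most $k/4$ good indices have a set that is not heavy, so $E_j$ is heavy for at least $k/4$ indices. By (P3), each worker belongs to at most $16ym/\sigma^2$ heavy sets. Join two workers when they lie in a common heavy set. The resulting graph has maximum degree at most
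\[
\Delta=16y^2m/\sigma^2=O(\delta^{-2}).
\]

\noindent\textbf{Step 2: Correlated stragglers.}
Let $Y_i,Y_i'$, for $i\in[n]$, be independent standard Gaussian variables. With adjacency and degrees taken in this graph, put
\[
X_i=\frac{Y_i}{\sqrt2}+\frac1{\sqrt{2\Delta}}\sum_{i'\sim i}Y_{i'}+\sqrt{\frac12-\frac{\deg i}{2\Delta}}\;Y_i'.
\]
Each $X_i$ has variance $1$. All covariances are nonnegative, and adjacent workers have covariance at least $\omega=\Delta^{-1/2}$. Choose $x_q$ with $\Pr[X_i\le x_q]=q$, and now let $S=\{i:X_i\le x_q\}$. Variables at graph distance more than two are independent, so $\operatorname{Var}|S|\le n(1+\Delta^2)$. Since $\mathbb E|S|=(\rho-\delta)n$ and $\Delta$ is bounded independently of $n$, we again have $\Pr[|S|>s]\le\delta$ for large $n$.

Slepian's inequality \cite{slepian} states that, for centered Gaussian vectors with unit variances, the probability that all coordinates are at most $x_q$ does not decrease when the covariances increase. Comparison with independent coordinates gives $\Pr[E_j\subseteq S]\ge q^{d_j}$ for every $j$. If $E_j$ is heavy, compare instead with a vector in which one pair has covariance $\omega$ and all other pairs have covariance zero. This gives $\Pr[E_j\subseteq S]\ge q^{y-2}\phi(\omega)$, where $\phi(t)$ is the probability that two standard Gaussians with covariance $t$ are both at most $x_q$. We have $\phi(0)=q^2$, and Plackett's identity \cite{plackett} gives
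\[
\phi'(t)=\frac{e^{-x_q^2/(1+t)}}{2\pi\sqrt{1-t^2}}\ge\frac{e^{-x_q^2}}{2\pi}\qquad(0\le t<1).
\]
Thus $\Pr[E_j\subseteq S]\ge q^{d_j}+c_2\omega$ for at least $k/4$ indices. By \eqref{eq:star} and \eqref{eq:convex},
\[
q^y+c_2\omega/4\le q^y+(y+2)\delta.
\]
Therefore $\Delta=\omega^{-2}=\Omega(\delta^{-2})$, and $m=\sigma^2\Delta/(16y^2)\ge c_0\delta^{-2}$. \qed

\end{document}
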